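\documentclass[11pt]{article}
\usepackage{fullpage,times,parskip}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{mydef}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\law}{\mathrm{Law}}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\crectify}{c\text{-}\mathtt{Rectify}}

\title{Fixed Points of $c$-Rectified Flow:\\ A First-Order Proof of Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Liu's characterization of optimal transport by $c$-rectified flow: for a coupling, being a fixed point, having zero loss, and being $c$-optimal are equivalent. One implication requires a support condition, as Hertrich, Chambolle and Delon discovered, and we use their condition for that implication only. Its existing proof differentiates the potential twice to derive a Hamilton--Jacobi equation. Ours minimizes a function over a ball and sets its gradient to zero. The other implications follow from a single variational inequality. The argument covers every cost in Liu's theorem, and it needs only a continuous gradient where that theorem assumes a $C^{2,1}$ potential.
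\end{abstract}

\section{Introduction}

Given distributions $\pi_0,\pi_1$ on $\RR^d$ and a convex cost $c$, a coupling $(X_0,X_1)$ is called \emph{$c$-optimal} if it solves the optimal transport (OT) problem
\begin{equation}\label{equ:mk}
\inf_{(X_0,X_1)} \E[c(X_1-X_0)] \quad \text{s.t.}\quad \law(X_0)=\pi_0,\quad \law(X_1)=\pi_1 .
\end{equation}
Building on rectified flow \cite{LGL22}, Liu \cite{Liu22} proposed an iteration for \eqref{equ:mk} that never leaves the set of couplings. His main theorem, which identifies the fixed points of this iteration, is the subject of this paper.

\paragraph{$c$-Rectified flow}
Write $V=X_1-X_0$ and $X_t=X_0+tV$. One step of the iteration first finds a potential $f$ that attains
\begin{equation}\label{equ:loss}
\ell^*=\inf_f\Big\{L(f):=\int_0^1\E\big[m(V;\nabla f_t(X_t))\big]\dt\Big\},
\qquad m(v;p):=c(v)-v^\top p+c^*(p),
\end{equation}
where $c^*$ is the convex conjugate of $c$. It then solves
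\begin{equation}\label{equ:ode}
\dot Z_t=g_t(Z_t),\qquad Z_0=X_0,\qquad\text{with}\quad g_t:=\nabla c^*\circ\nabla f_t,
\end{equation}
and returns $(Z_0,Z_1)=\crectify((X_0,X_1))$. For $c,c^*\in C^1(\RR^d)$ and $f\in C^{2,1}(\RR^d\times[0,1])$, Theorem~5.6 of \cite{Liu22} asserts that
\[
(Z_0,Z_1)=(X_0,X_1)\quad\iff\quad \ell^*=0\quad\iff\quad (X_0,X_1)\text{ is $c$-optimal}.
\]

As printed, the implication from $\ell^*=0$ to optimality is false. Hertrich, Chambolle and Delon \cite{HCD25} gave counterexamples, and observed that Liu's proof applies once every $X_t$, $0<t<1$, has full support. They stated the corrected theorem for the quadratic cost and conjectured that less smoothness would suffice. Zhang et al.\ \cite{ZHYL26} proved a version of this implication for power costs and $C^2$ potentials, using the Hamilton--Jacobi equation as Liu does. For the quadratic cost, Chambolle and Hertrich \cite[Theorem~16]{CH26} allow much rougher velocity fields, but assume that the coupling is already $N$-cyclically monotone and impose conditions on the densities.

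\paragraph{This work}
We prove the corrected theorem for all of Liu's costs, assuming of $f$ only that $\nabla f$ is continuous. There are two steps.

1) \emph{The cost drops by at least $\ell^*$} (Lemma~\ref{lem:descent}). We test the minimality of $f$ in the direction $-f$ and in compactly supported directions. This step condenses Liu's argument. It does without the expected velocity field, the characterization of marginal-preserving fields, and the duality for OT with a continuum of marginals \cite[Lemma~4.2, Theorems~5.2 and~5.3]{Liu22}.

2) \emph{Zero loss implies optimality} (Lemma~\ref{lem:key}). Here the route is different. We want $(X_0,X_1)$ to minimize $c(y-x)+f_0(x)-f_1(y)$. Straightness of the flow says that if the $x$-gradient of this function vanishes, then so does its $y$-gradient. The minimum over $x$ is therefore independent of $y$, provided it is attained. Cutting time into short intervals makes it attained inside a fixed ball. Neither $\nabla^2f$ nor $\partial_t f$ appears, and no equation for $f$ is derived.

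Beyond calculus and basic convexity and measure theory, the proof quotes one result: the superposition principle for the continuity equation. It makes no reference to costs or optimality, and it enters at the point where \cite{Liu22} quotes its counterpart from \cite{Kur11}.

\paragraph{Notation}
Throughout, $c\colon\RR^d\to\RR$ is convex and $c,c^*\in C^1(\RR^d)$. The Fenchel--Young inequality and its equality case read
\begin{equation}\label{equ:fy}
m(v;p)\ge 0,\qquad\qquad m(v;p)=0\iff p=\nabla c(v)\iff v=\nabla c^*(p).
\end{equation}
In particular $c(v)\ge M\norm v-\max_{\norm p\le M}c^*(p)$ for every $M\geq0$, so $c$ is superlinear and bounded below. Adding a constant to $c$ changes neither $m$ nor $g$, so we take $c\ge0$. The symbol $\nabla$ denotes the spatial gradient, and $\mathcal D=C_c^\infty(\RR^d\times(0,1))$. The infimum in \eqref{equ:loss} may run over any vector space that contains $\mathcal D$ and consists of Borel functions differentiable in $x$.

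\paragraph{Outline}
Section~\ref{sec:ot} recalls two standard facts. Section~\ref{sec:main} states and proves the theorem, and Section~\ref{sec:disc} lists some questions.

\section{Background of Optimal Transport}\label{sec:ot}

\paragraph{Static formulation}
A coupling $(X_0,X_1)$ is $c$-optimal if there are Borel functions $\varphi,\psi\colon\RR^d\to\RR$ with
\begin{equation}\label{equ:cert}
\psi(y)-\varphi(x)\le c(y-x)\quad\forall x,y,\qquad\text{with equality at $(X_0,X_1)$ almost surely.}
\end{equation}
A known truncation argument (see \cite{ST09}) shows that $\varphi,\psi$ need not be integrable. Let $\varphi_N,\psi_N$ be these functions clipped to $[-N,N]$. Then $\psi_N(y)-\varphi_N(x)$ lies between $0$ and $\psi(y)-\varphi(x)$. Since $c\geq0$, Fatou's lemma gives, for any coupling $(Y_0,Y_1)$ of $\pi_0,\pi_1$,
\[
\E[c(X_1-X_0)]\le\liminf_N\E[\psi_N(X_1)-\varphi_N(X_0)]
=\liminf_N\E[\psi_N(Y_1)-\varphi_N(Y_0)]\le\E[c(Y_1-Y_0)].
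\]

\paragraph{Dynamic formulation}
We use the \emph{superposition principle} in the following form \cite[Theorem~3.4]{AC14}. Let $(\rho_t)_{t\in[0,1]}$ be a weakly continuous family of probability measures on $\RR^d$, and let $g$ be a Borel vector field with $\int_0^1\!\int\norm{g_t}\,\mathrm d\rho_t\dt<\infty$ and
\begin{equation}\label{equ:ce}
\int_0^1\!\!\int\big(\partial_th_t+g_t^\top\nabla h_t\big)\,\mathrm d\rho_t\dt=0,\qquad\forall h\in\mathcal D .
\end{equation}
Then there is a random absolutely continuous path that solves $\dot z_t=g_t(z_t)$ on $[0,1]$ and has law $\rho_t$ at each time $t$.

\section{$c$-Rectified Flow}\label{sec:main}

Section~\ref{sec:descent} proves the descent inequality. Section~\ref{sec:fixed} deduces the theorem from it and from a deterministic lemma, which is proved in Section~\ref{sec:key}.

\subsection{$c$-Rectified Flow Decreases the Cost}\label{sec:descent}

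\begin{mydef}
A coupling with $\E[c(X_1-X_0)]<\infty$ is \emph{$c$-rectifiable}, with potential $f$, if $f$ attains the infimum in \eqref{equ:loss} and the ODE in \eqref{equ:ode} has exactly one solution on $[0,1]$ from $\pi_0$-almost every starting point.
\end{mydef}

Finite cost is implicit in \cite{Liu22}, where costs are subtracted from one another, and it cannot be dropped (Example~\ref{exa:need}). By superlinearity it implies $\E\norm V<\infty$.

\begin{lem}\label{lem:descent}
Let $(X_0,X_1)$ be $c$-rectifiable, with $\nabla f$ continuous on $\RR^d\times[0,1]$. Then $\law(Z_t)=\law(X_t)$ for all $t\in[0,1]$, and
\begin{equation}\label{equ:descent}
\E[c(Z_1-Z_0)]\le\E[c(X_1-X_0)]-\ell^*.
\end{equation}
\end{lem}

\begin{proof}
Let $\tau$ be uniform on $[0,1]$ and independent of $(X_0,X_1)$. Put $P=\nabla f_\tau(X_\tau)$ and $G=\nabla c^*(P)=g_\tau(X_\tau)$, so that $\ell^*=\E[m(V;P)]\le L(0)<\infty$.

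Suppose $L(f+h)<\infty$, and put $Q=\nabla h_\tau(X_\tau)$. For $0<\epsilon\le1$ the quotients $\big(m(V;P+\epsilon Q)-m(V;P)\big)/\epsilon$ have nonnegative means, because $f$ is a minimizer. By convexity they are integrable and decrease to $(G-V)^\top Q$ as $\epsilon\downarrow0$. By monotone convergence this limit is integrable, and
\begin{equation}\label{equ:vi}
\E\big[(G-V)^\top\nabla h_\tau(X_\tau)\big]\ge0 .
\end{equation}

First take $h=-f$. Since $m(G;P)=0$, we have $(V-G)^\top P=c(V)-c(G)-m(V;P)$, so \eqref{equ:vi} becomes
\begin{equation}\label{equ:energy}
\E[c(G)]\le\E[c(V)]-\ell^*.
\end{equation}
In particular $\E\norm G<\infty$.

Next take $\pm h$ with $h\in\mathcal D$. This is allowed: $\nabla f$ is bounded on the support of $h$, so the integrand of $L$ changes by at most a constant times $1+\norm V$. Hence \eqref{equ:vi} is an equality, and
\[
\E\big[\partial_th_\tau(X_\tau)+G^\top\nabla h_\tau(X_\tau)\big]
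=\E\big[\partial_th_\tau(X_\tau)+V^\top\nabla h_\tau(X_\tau)\big]
=\E[h_1(X_1)-h_0(X_0)]=0 .
\]
This is \eqref{equ:ce} for $\rho_t=\law(X_t)$. Superposition gives a random solution of the ODE with these marginals, and by uniqueness it has the same law as $(Z_t)_t$. Finally, Jensen's inequality gives $\E[c(Z_1-Z_0)]\le\int_0^1\E[c(g_t(Z_t))]\dt=\E[c(G)]$, and \eqref{equ:energy} yields \eqref{equ:descent}.
\end{proof}

\subsection{Fixed Points and $c$-Optimality}\label{sec:fixed}

\begin{thm}\label{thm:main}
Let $c$ be convex with $c,c^*\in C^1(\RR^d)$. Let $(X_0,X_1)$ be $c$-rectifiable, with $\nabla f$ continuous on $\RR^d\times[0,1]$ (as is the case when $f\in C^{2,1}$). Consider the statements:

i) $\crectify((X_0,X_1))=(X_0,X_1)$.

ii) $\ell^*=0$.

iii) $(X_0,X_1)$ is $c$-optimal.

Then i) and ii) are equivalent, and iii) implies both. If $\law(X_t)$ has support $\RR^d$ for $0<t<1$, then all three are equivalent.
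\end{thm}

\begin{proof}
i) or iii) $\to$ ii). By Lemma~\ref{lem:descent}, $(Z_0,Z_1)$ is a coupling of $\pi_0,\pi_1$. Under either hypothesis its cost is at least that of $(X_0,X_1)$, so \eqref{equ:descent} forces $\ell^*=0$.

ii) $\to$ i). Almost surely, the continuous nonnegative function $t\mapsto m(V;\nabla f_t(X_t))$ has integral zero. By \eqref{equ:fy},
\begin{equation}\label{equ:zero}
g_t(X_t)=V\quad\text{for all } t\in[0,1],\quad\text{almost surely}.
\end{equation}
Thus $X_t$ solves \eqref{equ:ode}, and $Z_t=X_t$ by uniqueness.

ii) $\to$ iii). Fix $s\in[0,1]$ and $t\in(0,1)$. By \eqref{equ:zero}, the identity
\begin{equation}\label{equ:straight}
g_s\big(x+(s-t)g_t(x)\big)=g_t(x)
\end{equation}
holds almost surely at $x=X_t$. By full support and continuity, it holds for all $x\in\RR^d$ and all $s,t\in[0,1]$. Since $X_1=X_0+g_0(X_0)$, Lemma~\ref{lem:key} below shows that $(X_0,X_1)$ almost surely minimizes
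\[
D(x,y):=c(y-x)+f_0(x)-f_1(y).
\]
This is \eqref{equ:cert} with $\varphi=f_0$ and $\psi=f_1+\min D$.
\end{proof}

Two hypotheses above, full support and finite cost, are absent from the printed statement in \cite{Liu22}. Neither can be deleted, even for $d=2$, $c(v)=\frac12\norm v^2$ and smooth $f$.

\begin{exa}\label{exa:need}
\emph{Support} (from \cite[Section~4.1]{HCD25}). Let $\sigma$ be a fair sign, and let $\xi$ be independent of it and uniform on $\{\norm x\le1/4\}$. Put $X_0=\sigma(-2,1)+\xi$ and $X_1=\sigma(2,1)+\xi$. Choose $\chi\in C_c^\infty(\RR)$ equal to $\pm1$ within distance $1/2$ of $\pm1$. The potential $f_t(x)=4x_1\chi(x_2)$ has zero loss. Its gradient is smooth with linear growth, so the coupling is $c$-rectifiable. Its cost is $8$, whereas $(X_0,-\sigma(2,1)+\xi)$ has the same marginals and cost $2$.

\emph{Finite cost.} Put $X_0=(\eta,\xi_0)$ and $X_1=(2\eta,\xi_1)$, where $\eta$ is standard Cauchy, $\xi_0,\xi_1$ are standard normal, and all three are independent. The field $\E[V\mid X_t=x]$ is linear and diagonal in $x$ and smooth in $t$. It is therefore a gradient, it minimizes the loss, and it has a unique flow. Here $0<\ell^*<\infty$. Yet the first coordinate of the displacement under any coupling exceeds $r$ with probability at least $\PP(2\eta>4r)-\PP(\eta>3r)\sim1/(6\pi r)$. So all couplings have infinite cost, and iii) holds trivially.
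\end{exa}

\subsection{Straight Flows and Minimization over a Ball}\label{sec:key}

The next lemma replaces \cite[Lemma~5.9]{Liu22}. Its ingredients are classical. The function we minimize is the one in the Hopf--Lax formula, whose minimizers are well known to lie on characteristics \cite[Section~3.3]{Eva10}, and we differentiate the minimum value by the usual envelope argument \cite{Dan66}. No result from these sources is needed.

\begin{lem}\label{lem:key}
Let $\nabla f$ be continuous on $\RR^d\times[0,1]$, and let $g_t=\nabla c^*\circ\nabla f_t$ satisfy \eqref{equ:straight} for all $x,s,t$. Then every pair $(x,\,x+g_0(x))$ is a global minimizer of $D$.
\end{lem}

\begin{proof}
Take a flow line $a_t=a_0+tg_0(a_0)$ and any segment $b_t=(1-t)b_0+tb_1$. We show that $D(a_0,a_1)\le D(b_0,b_1)$. Let $B$ be an open ball containing both segments, and $K$ the concentric closed ball whose radius is larger by $1$. Let $M$ bound $\norm{\nabla f}$ on $K\times[0,1]$. By superlinearity, there is an integer $n\geq1$ such that $c(w)>c(0)+M\norm w$ whenever $\norm w\ge n$. For $t\in\{0,\frac1n,\dots,\frac{n-1}n\}$ and $s=t+\frac1n$, define
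\[
D_t(x,y)=\tfrac1n\,c(w)+f_t(x)-f_s(y),\qquad\text{where } w=n(y-x).
\]
By telescoping, $\sum_tD_t(b_t,b_s)=D(b_0,b_1)$, and likewise for $a$. So it suffices to fix $t$ and prove $D_t(a_t,a_s)\le D_t(b_t,b_s)$.

For $y\in B$, let $x(y)$ minimize $D_t(\cdot,y)$ over $K$, and call the minimum value $\mu(y)$. A boundary point $x$ of $K$ has $\norm w\ge n$, so
\[
D_t(x,y)-D_t(y,y)\ge\tfrac1n\big(c(w)-c(0)-M\norm w\big)>0 .
\]
Hence $x=x(y)$ is interior, and $\nabla_xD_t=\nabla f_t(x)-\nabla c(w)$ vanishes there. By \eqref{equ:fy} this says $w=g_t(x)$. As $y=x+(s-t)w$, straightness \eqref{equ:straight} gives $w=g_s(y)$. Therefore
\begin{equation}\label{equ:two}
x(y)=y-\tfrac1n\,g_s(y)\qquad\text{and}\qquad\nabla_yD_t(x(y),y)=\nabla c(w)-\nabla f_s(y)=0 .
\end{equation}
The second identity and the uniform continuity of $\nabla_yD_t$ on $K\times K$ give
\[
\mu(y')-\mu(y)\le D_t(x(y),y')-D_t(x(y),y)=o(\norm{y'-y}),\qquad\text{uniformly in } y,y'\in B .
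\]
Exchanging $y$ and $y'$ shows that $\nabla\mu=0$, so $\mu$ is constant on $B$. The first identity in \eqref{equ:two} gives $x(a_s)=a_t$, because $g_s(a_s)=g_0(a_0)$. Thus
\[
D_t(a_t,a_s)=\mu(a_s)=\mu(b_s)\le D_t(b_t,b_s).\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The two remarks below are not part of it.

\paragraph{Remark: the quadratic cost}
For $c(v)=\frac12\norm v^2$, the case treated in \cite{HCD25}, one minimization replaces the whole lemma, and \eqref{equ:straight} is needed only at $t=0$. Fix $y$ and $R>\max_s\norm{g_s(y)}$, and let $x$ minimize $f_0(x)+\frac12\norm{y-x}^2$ subject to $\norm{x-y}\le R$. The Lagrange condition is $g_0(x)=(1+\lambda)(y-x)$ with $\lambda\ge0$. It says that the flow line from $x$ reaches $y$ at time $s=1/(1+\lambda)$. Hence $\norm{x-y}=s\norm{g_s(y)}<R$, which forces $\lambda=0$ and $x=y-g_1(y)$. This point does not depend on $R$, so it is a global minimizer, and it equals $X_0$ when $y=X_1$. Taking $\varphi=f_0$ and letting $\psi(y)$ be the minimum value gives \eqref{equ:cert}.

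\paragraph{Remark: full support at one time}
For any $c$, it is enough in Theorem~\ref{thm:main} that $X_t$ have full support for a single $t\in[0,1]$, for example that $\pi_0$ be a standard Gaussian. Indeed, under ii) the identity \eqref{equ:straight} then holds for this $t$ and all $x,s$. So $T(x)=x+(s-t)g_t(x)$ has the continuous left inverse $U(y)=y-(s-t)g_s(y)$. The image of $T$ is $\{y\colon T(U(y))=y\}$, which is closed. It is also open, since continuous injections $\RR^d\to\RR^d$ are open by Brouwer's invariance of domain. Thus $T$ is onto, and $X_s=T(X_t)$ has full support for every $s$.

\section{Discussion and Open Questions}\label{sec:disc}

\begin{enumerate}
\item Lemma~\ref{lem:key} uses straightness on a whole ball around the two segments being compared. Which geometric conditions can replace full support when $\pi_0$ and $\pi_1$ are compactly supported?

\item Theorem~\ref{thm:main} lowers the smoothness assumption, as conjectured in \cite{HCD25}, to continuity of $\nabla f$. Some regularity is needed, since \cite{HCD25} also reports a counterexample with full support and a very irregular potential. Is there a statement for general $c$ that contains both Theorem~\ref{thm:main} and \cite[Theorem~16]{CH26}?

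\item For the quadratic cost, homogeneity turns a Lagrange multiplier into a time and makes the subdivision of $[0,1]$ unnecessary. Does a single minimization suffice for every $c$?
\end{enumerate}

\end{document}
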